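# How much can an expert gain by waiting?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert watches a public forecast converge to the truth, and may correct it once within $T$ periods. Azar, Ban and Mansour reduced the choice of the moment to a stopping problem: observe a Gaussian random walk backwards, $S_T,\dots,S_1$, and maximize the expectation of $S_t^2/t$. They proved that the optimal reward is $\Psi(T)=2\log\log T+O(\log\log\log T)$.

We obtain three results. (1) We give explicit formulas for the optimal reward and the normalized optimal threshold, with error $(\log T)^{-1+o(1)}$. In particular $\Psi(T)=2\log\log T+\log\log\log T-2-\log\pi+o(1)$, and their conjecture on the threshold holds. (2) We find the limit laws of the prediction time and of the reward collected. (3) We show that the leading term is the same for every step distribution of mean zero and variance one, and we characterize the distributions for which the constant term is also the same.

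## 1 Introduction

Suppose an analyst knows more than the market about the price at which a commodity will be delivered. She may publish one forecast, and is paid for the improvement it makes to the market's forecast. Her advantage lasts until delivery, but it is worth most on the rare days when the market happens to be far from her own estimate. Each time such a day arrives, she must weigh it against the chance of a better one.

### 1.1 The Expert's Dilemma

Azar, Ban and Mansour (2016), henceforth ABM, modelled this situation with Gaussian signals and the logarithmic market scoring rule. With $t$ periods left, the normalized gap between expert and market is the position $S_t$ of a random walk. The expected score for speaking is an increasing affine function of $S_t^2/t$. The optimal policy is to speak as soon as $|S_t|$ reaches a threshold $\theta(t)$.

Their main estimate (Corollary 5.1 there) for the optimal expectation $\Psi(T)$ of $S_t^2/t$ is
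$$-32\log\log\log T-8\le \Psi(T)-2\log\log T\le 8\log\log\log T+6 .$$
For the threshold they proved $\theta(t)=O(t\sqrt{\log\log t})$ and conjectured $\theta(t)=\Theta(\sqrt{t\log\log t})$. They also asked when the expert is likely to speak, and suggested that other random walks should behave similarly.

### 1.2 Summary of Results

We determine $\Psi(T)$ and $\theta(T)^2/T$ up to an additive error $(\log T)^{-1+o(1)}$ (Proposition 4.1). This gives their asymptotic expansions to all orders in $1/\log\log T$, beginning with
$$\Psi(T)=2\log\log T+\log\log\log T-\log\pi-2+o(1),$$
$$\theta(T)^2/T=2\log\log T+\log\log\log T-\log\pi+o(1).$$
The second formula proves the conjecture.

The optimal expert speaks when $T^{\mathcal U}$ periods remain, where $\mathcal U$ is asymptotically uniform on $[0,1]$. She collects $\Psi(T)+2+2\log\mathcal U$, up to an error that vanishes in probability (Proposition 5.1).

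Finally, let the steps be i.i.d. copies of any $X$ with mean zero and variance one (Proposition 6.1). Then always $\Psi(T)\sim2\log\log T$, and the reward never exceeds the Gaussian reward by more than $o(1)$. The two rewards differ by $o(1)$ if and only if
$$\mathbb E[X^2;|X|>x]=o(1/\log\log x).\tag{1}$$
If $X$ has all moments, as for the simple random walk, the entire expansion is the Gaussian one.

### 1.3 Related Work

We know of no earlier sharpening of the bounds of ABM. The sequel by Ban, Azar and Mansour (2017) concerns repeated predictions. Corenflos (2026) finds the growth exponent of a forward stopping problem whose payoff is exponential in $S_t^2/t$.

The hindsight maximum is classical. By Darling and Erdős (1956), $\max_{t\le T}S_t^2/t-(2\log\log T+\log\log\log T-\log\pi)$ converges in law to twice a standard Gumbel variable. This suggests our second term, but does not give the constant available to an expert who decides online. Einmahl (1989) proved that (1) is necessary and sufficient for the Darling–Erdős theorem, and Dierickx and Einmahl (2016) found a shifted limit in the borderline case. Proposition 6.1 is a counterpart of these results for optimal stopping. We borrow from that literature the division of steps into three sizes, which goes back to Feller (1946), but we use no strong approximation.

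For independent observations, optimal stopping was linked to extreme value limits by Kennedy and Kertz (1991) and by Kühne and Rüschendorf (2000). In the latter work the threshold solves a differential equation, and the same idea guides our construction. In our problem, however, large values come in long correlated excursions, and the expert must stop without seeing the top of an excursion. Smooth fit and verification by supermartingales are standard methods; see Peskir and Shiryaev (2006).

### 1.4 Paper Organization

Section 2 fixes the model and notation. Section 3 constructs two families of comparison functions, and Section 4 uses them to bound the reward and the threshold. Section 5 treats the time of the prediction, and Section 6 treats general steps. Section 7 concludes. The longer proofs are in the Appendix.

## 2 Model

### 2.1 The canonical problem

Let $S_t=X_1+\dots+X_t$, with i.i.d. steps. Until Section 6 the steps are standard normal. A *policy* is a random time $\tau\in\{1,\dots,T\}$ such that $\{\tau=t\}$ is determined by $S_t,\dots,S_T$. Time runs downwards, so the "first" time with some property is the largest one. Put
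$$\Psi(T)=\sup_\tau\mathbb E[S_\tau^2/\tau],\qquad \psi_T(c)=\sup_\tau\mathbb E[S_\tau^2/\tau\mid S_T=c].$$
Let $\theta(t)$ be the least $c\ge0$ with $\psi_t(c)=c^2/t$.

We use two facts from ABM (Propositions 4.2 and 4.3). Stopping at the first $t$ with $|S_t|\ge\theta(t)$ is optimal. In the market model, an expert of quality $q\in(0,1)$ has optimal expected score $\frac q2\Psi(T)-\frac12(q+\log(1-q))$.

Throughout, $T$ is large, $N$ is a standard normal variable, and
$$L=\log T,\qquad \ell=\log\log T,\qquad \varepsilon_T=\frac{\ell\log\ell}{L}.$$

### 2.2 Preliminaries

The answer is expressed through the functions
$$D(b)=\int_0^be^{y^2/2}dy,\qquad \Lambda(b)=\sqrt{2\pi}\int_1^b\Big(y-\frac1y\Big)D(y)\,dy,\qquad v(b)=b^2-2be^{-b^2/2}D(b).$$

**Definition 1.** Let $\beta(T)>1$ be the solution of $\Lambda(\beta)=\log T$, and let $g(T)=v(\beta(T))$.

**Lemma 2.1.** *With $\lambda=\log(\ell/\pi)$,*
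$$\beta(T)^2=2\ell+\lambda+\frac{\lambda-2}{2\ell}+O\Big(\frac{\lambda^2}{\ell^2}\Big),\qquad g(T)=2\ell+\lambda-2+\frac{\lambda-4}{2\ell}+O\Big(\frac{\lambda^2}{\ell^2}\Big).$$
*Both expansions continue to all orders in $1/\ell$, with coefficients polynomial in $\lambda$. If $\Lambda(b)=L+r$ with $b>1$ and $|r|\le L/2$, then*
$$b^2=\beta(T)^2+O(|r|/L),\qquad v(b)=g(T)+O(|r|/L).$$

*Proof.* Integration by parts gives the asymptotic series $D(b)\sim e^{b^2/2}(b^{-1}+b^{-3}+3b^{-5}+\cdots)$, and from it
$$\Lambda(b)\sim\sqrt{2\pi}\,\frac{e^{b^2/2}}{b}(1+b^{-2}+5b^{-4}+\cdots),\qquad v(b)\sim b^2-2-2b^{-2}-6b^{-4}-\cdots.$$
Taking logarithms, $\beta^2=2\ell+\log\beta^2-\log2\pi-2\beta^{-2}+\cdots$. Repeated substitution gives the expansions. Finally, $\Lambda'\sim b\Lambda$ and $v'=2(b^2-1)e^{-b^2/2}D\sim2b$. So the derivatives of $b^2$ and of $v$ with respect to $\Lambda$ are both asymptotic to $2/\Lambda$. ∎

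Let $\mathcal A\phi=\frac12(\phi''-x\phi')$. Define even functions $h$ and $m$, vanishing at $0$, by
$$h'(x)=2e^{x^2/2}\int_0^xe^{-y^2/2}dy,\qquad m(x)=\mathbb E\big[h(N)\,\big|\,|N|\le |x|\big].$$

**Lemma 2.2.** *We have $\mathcal Ah=1$ and $(h'm)'=xh'm+2h$. On $(0,\infty)$, $m$ is increasing, and $h'(x)/x$ increases from $2$ with positive derivative. As $x\to\infty$,*
$$h'=\sqrt{2\pi}e^{x^2/2}+O(1/x),\qquad h=\sqrt{2\pi}D+O(\log x)\sim h'/x\sim\Lambda,$$
$$m=O(\log x),\qquad m'=O(1/x).$$

*Proof.* Differentiate the formula for $h'$ and the formula $h'm=2e^{x^2/2}\int_0^xh(y)e^{-y^2/2}dy$. This gives the two identities, and with them $m'=2(h-m)/h'\ge0$. Also $h'(x)/x=2\int_0^1e^{x^2(1-y^2)/2}dy$. The estimates follow from $\int_x^\infty e^{-y^2/2}dy\le e^{-x^2/2}/x$ and its consequence $h(y)e^{-y^2/2}=O(1/y)$. ∎

Embed the Gaussian walk in a Brownian motion $B$, and set $Y_s=e^{-s/2}B(e^s)$, so that $Y_{\log t}=S_t/\sqrt t$. This is a stationary Ornstein–Uhlenbeck process, and it is reversible. Hence, *as $s$ decreases*, $Y$ is a diffusion with generator $\mathcal A$, and $\phi(s,Y_s)$ has drift $(\mathcal A-\partial_s)\phi$.

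## 3 Two Families of Comparison Functions

Suppose that there were no horizon, but that waiting cost $k$ per unit of logarithmic time. The value function would solve $\mathcal AF=k$ on an interval $(-b,b)$ and meet $x^2$ smoothly at its ends. In our problem the cost of waiting is the decline of the value as the horizon shrinks. We therefore let $b$ move slowly with the time left.

For $b>0$ put
$$k(b)=\frac{2b}{h'(b)},\qquad \omega(b)=-\frac{k'(b)}{k(b)}=b-\frac1b+\frac2{h'(b)}>0,$$
and let $k(0)=1$. Define
$$F_b(x)=\begin{cases}b^2-k(b)\,(h(b)-h(x)),&|x|\le b,\\ x^2,&|x|>b,\end{cases}\qquad s_F(b)=\int_0^b\omega(y)h(y)\,dy .$$
The function $s_F$ is a clock: the boundary $b$ will be used when logarithmic time $s_F(b)$ remains.

**Lemma 3.1.**

1. *$F_b$ is even, convex and $C^1$. On $(-b,b)$ we have $\mathcal AF_b=k(b)$, $F_b''\le2b^2+2$ and $F_b'''=O(1+b^3)$.*
2. *The function $u=F_b-x^2$ satisfies $-2x\le u'(x)\le0$ for $x\ge0$. If $b\ge3$ and $0\le\epsilon\le1$, then $u(b-\epsilon)\ge\epsilon^2$.*
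3. *If $b=b(s)$ solves $s_F(b)=s$, then $0\le\partial_sF_{b(s)}(x)\le k(b)$ for all $x$.*
4. *As $b\to\infty$, $s_F(b)=\Lambda(b)+O(b^2\log b)$ and $F_b(0)=v(b)+O(\log b/\Lambda(b))$.*

*Proof.* Part 1 follows from $h''=xh'+2$, $k(b)h'(b)=2b$ and $k\le1$.

For part 2, on $[0,b]$ we have
$$u'(x)=-2x\Big(1-\frac{k(b)}{k(x)}\Big)=-2x\Big(1-e^{-\int_x^b\omega}\Big).$$
Since $\omega\ge1$ on $[2,\infty)$, this is at most $-2(b-x)$ when $2\le b-1\le x\le b$.

For part 3, $\partial_bF_b(x)=k(b)\omega(b)(h(b)-h(x))^+$. Divide by $s_F'(b)=\omega(b)h(b)$.

For part 4, Lemma 2.2 gives $\omega h=\Lambda'+O(b\log b)$ and $h/h'=e^{-b^2/2}(D+O(\log b))$. ∎

Part 3 makes $F$ a subsolution. To get a supersolution we bend it slightly. For large $b$ put
$$\kappa(b)=\frac{k(b)}{1-m(b)/h(b)},\qquad f_b(x)=\kappa(b)\Big(1-\frac{h(x)}{h(b)}\Big)^+,$$
$$G_b(x)=b^2-\kappa(b)\int_{|x|}^bh'(y)\Big(1-\frac{m(y)}{h(b)}\Big)dy\quad\text{for }|x|\le b,$$
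and let $G_b(x)=x^2$ for $|x|>b$.

**Lemma 3.2.** *There are $b_0\ge2$ and a smooth function $s_G$ on $[b_0,\infty)$, with $s_G(b_0)=0$ and $s_G'>0$, such that the following hold for $b\ge b_0$.*

1. *$G_b$ is even, convex and $C^1$. On $(-b,b)$ we have $\mathcal AG_b=f_b$, $G_b''\le2b^2+2$ and $G_b'''=O(b^3)$. On $[-b/2,b/2]$ we have $G_b''=O(b^2e^{-3b^2/8})$.*
2. *The function $u=G_b-x^2$ satisfies $-2x\le u'(x)\le0$ for $x\ge0$. In particular $G_b\ge x^2$.*
3. *If $b=b(s)$ solves $s_G(b)=s$, then $\partial_sG_{b(s)}\ge f_b$ and $|\partial_s\log\kappa(b(s))|\le1$.*
4. *As $b\to\infty$, $s_G(b)=\Lambda(b)+O(b^2\log b)$, $G_b(0)=v(b)+O(\log b/\Lambda(b))$ and $\kappa(b)=O(1/\Lambda(b))$.*

The proof is in Appendix A. The bend is chosen so that $\partial_bG_b$ is proportional to $f_b$, up to a relative error $O(\log b/h(b))$ that is uniform in $x$. A small change of clock then absorbs this error.

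## 4 Sharp Bounds on the Optimal Policy

**Proposition 4.1.** *For Gaussian steps, as $T\to\infty$,*
$$\Psi(T)=g(T)+O(\varepsilon_T),\qquad \frac{\theta(T)^2}{T}=\beta(T)^2+O(\varepsilon_T).$$

We bound $\psi_T$ pointwise, first from above and then from below.

**Lemma 4.1.** *Let $s_G(b_+)=L$. Then $\psi_T(x\sqrt T)\le G_{b_+}(x)$ for all $x$.*

*Proof.* Let $\phi(s,x)=G_{b(s)}(x)$, where $s_G(b(s))=s$. This function is $C^1$, its $x$-derivative is locally Lipschitz, and it is smooth off the two curves $|x|=b(s)$. The process $Y$ spends zero time on these curves, so Itô's formula applies.

Between the curves, $(\mathcal A-\partial_s)\phi\le0$ by Lemma 3.2. Outside them, $(\mathcal A-\partial_s)\phi=1-x^2\le0$. Since $|\partial_x\phi|\le2|x|$, the stochastic integral is a martingale. So $\phi(s,Y_s)$ is a supermartingale as $s$ decreases from $L$ to $0$, and it dominates $Y_s^2$. Start at $Y_L=x$ and apply optional stopping at $s=\log\tau$. ∎

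**Lemma 4.2.** *Let $t_0=\lceil L^4\rceil$ and $s_F(b_-)=\log(T/t_0)$. Then $\psi_T(x\sqrt T)\ge F_{b_-}(x)-b_-^2/L^4$ for all $x$.*

*Proof.* For $|x|\ge b_-$, stop at once. Otherwise start at $Y_L=x$, and define $b(s)$ by $s_F(b(s))=s-\log t_0$. Let $\rho$ be the first $s$ with $|Y_s|=b(s)$. Since $b(\log t_0)=0$, we have $\rho\ge\log t_0$.

By parts 1 and 3 of Lemma 3.1, $F_{b(s)}(Y_s)$ is a bounded submartingale until time $\rho$. Hence $\mathbb EY_\rho^2\ge F_{b_-}(x)$.

Now wait for the next integer time $\tau=\lfloor e^\rho\rfloor$. The delay $r=\rho-\log\tau$ is at most $1/t_0$. Given the path until $\rho$, the mean of $Y_{\log\tau}^2$ is
$$1+(Y_\rho^2-1)e^{-r}\ge Y_\rho^2-b_-^2/t_0.$$

The time $\tau$ uses the Brownian path between integer times, but this gives no advantage. By the Markov property, $\psi_t(S_t)$ remains a supermartingale when $B$ is observed on all of $[t,T]$, and it dominates $S_t^2/t$. Thus $\psi_T(x\sqrt T)\ge\mathbb E[S_\tau^2/\tau]$. ∎

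*Proof of Proposition 4.1.* Part 4 of Lemmas 3.1 and 3.2 gives $\Lambda(b_\pm)=L+O(\ell\log\ell)$. By Lemma 2.1,
$$b_\pm^2=\beta(T)^2+O(\varepsilon_T),\qquad F_{b_-}(0)=g(T)+O(\varepsilon_T),\qquad G_{b_+}(0)=g(T)+O(\varepsilon_T).$$

We have $\Psi(T)=\mathbb E\psi_T(N\sqrt T)$. Since $F_{b_-}$ is smallest at $0$, Lemma 4.2 gives the lower bound on $\Psi(T)$. For the upper bound, $G_b(x)-G_b(0)$ is at most $\kappa(b)h(x)$ on $[-b,b]$, and at most $x^2$ elsewhere. So with $b=b_+$,
$$\mathbb EG_b(N)-G_b(0)\le\kappa(b)m(b)+\mathbb E[N^2;|N|>b]=O(\log\ell/L).$$

As for the threshold, Lemma 4.1 gives $\psi_T(b_+\sqrt T)=b_+^2$, so $\theta(T)\le b_+\sqrt T$. If $0\le x\le b_-(1-2/L^2)$, then Lemma 4.2 and part 2 of Lemma 3.1 give
$$\psi_T(x\sqrt T)-x^2\ge 4b_-^2/L^4-b_-^2/L^4>0.$$
Hence $\theta(T)\ge b_-(1-2/L^2)\sqrt T$. ∎

Since $\varepsilon_T$ is smaller than every power of $1/\ell$, all terms of the expansions in Lemma 2.1 carry over.

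**Corollary 4.1.** *We have $\theta(t)\sim\sqrt{2t\log\log t}$, and*
$$\Psi(T)=2\ell+\log\ell-\log\pi-2+\frac{\log\ell-\log\pi-4}{2\ell}+O\Big(\frac{\log^2\ell}{\ell^2}\Big).$$
*An expert of quality $q\in(0,1)$ has optimal expected score*
$$q\ell+\frac q2\log\ell-\frac q2(3+\log\pi)-\frac12\log(1-q)+o(1).$$

## 5 The Time of the Prediction

**Proposition 5.1.** *Let $\tau$ be the first $t\le T$ with $|S_t|\ge\theta(t)$, and let $\mathcal U$ be uniform on $[0,1]$. As $T\to\infty$,*
$$\Big(\frac{\log\tau}{\log T},\ \frac{S_\tau^2}{\tau}-\Psi(T)\Big)\Longrightarrow(\mathcal U,\ 2+2\log\mathcal U).$$

We first treat nearby boundaries in continuous time.

**Lemma 5.1.** *Fix $c>0$ and $0<\alpha<1$. Let $E_c$ be the event that $h(Y_s)<cs$ for all $s\in[\alpha L,L]$. Then $\Pr[E_c]\to\alpha^{1/c}$.*

*Proof.* Let $J(s,x)=(L/s)^{1/c}\big(1-h(x)/(cs)\big)$. Since $\mathcal Ah=1$,
$$(\partial_s-\mathcal A)J=(L/s)^{1/c}\,\frac{(1+1/c)\,h(x)}{cs^2}.$$
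Put $\mu=\mathbb E\min(h(N),cL)$. If $h(b)=cL$, then $\mu\le m(b)+h(b)\Pr[|N|>b]=o(L)$.

On the event $h(Y_L)<cL$, apply Itô's formula from $s=L$ until $h(Y_s)=cs$ or $s=\alpha L$. Take expectations over this event, and use that each $Y_s$ is standard normal.

- The initial value contributes $1-O(\mu/L)$.
- The drift contributes $O(\mu/L)$.
- The final value vanishes off $E_c$, and contributes $\alpha^{-1/c}\Pr[E_c]-O(\mu/L)$.

Hence $\alpha^{-1/c}\Pr[E_c]\to1$. ∎

*Proof of Proposition 5.1.* By Proposition 4.1 and Lemma 2.2, $h(\theta(t)/\sqrt t)\sim\log t$. This remains true if $t^{-1/4}$ is added to the argument of $h$.

The Gaussian maximal inequality and a union bound show that, with probability tending to one,
$$|Y_s-Y_{\log t}|\le t^{-1/4}\quad\text{for all integers }t\in[T^\alpha,T]\text{ and all }s\in[\log(t-1),\log t].\tag{2}$$
Let $c<1<c'$. For large $T$, the event $E_c$ implies $\tau<T^\alpha$. Conversely, $\tau<T^\alpha$ and (2) together imply $E_{c'}$. Letting $c,c'\to1$ in Lemma 5.1 gives $\Pr[\tau<T^\alpha]\to\alpha$.

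Suppose that (2) holds and $T^\alpha\le\tau<T$. Then
$$\frac{\theta(\tau)}{\sqrt\tau}\le\frac{|S_\tau|}{\sqrt\tau}\le\frac{\theta(\tau+1)}{\sqrt{\tau+1}}+\tau^{-1/4}.$$
So $S_\tau^2/\tau=\beta(\tau)^2+o(1)=\Psi(T)+2+2\log(\log\tau/\log T)+o(1)$. As $\Pr[\tau=T]\to0$ and $\alpha$ is arbitrary, the claim follows. ∎

## 6 Other Random Walks

Now let the steps be copies of an arbitrary $X$ with $\mathbb EX=0$ and $\mathbb EX^2=1$. Put
$$\eta(x)=\mathbb E[X^2;|X|>x],\qquad \chi(x)=\eta(x)\log\log x.$$

**Proposition 6.1.**

1. *$\Psi(T)/(2\log\log T)\to1$.*
2. *With values in $[-\infty,0]$,*
$$\liminf_{T\to\infty}(\Psi(T)-g(T))=-2\limsup_{x\to\infty}\chi(x),\qquad \limsup_{T\to\infty}(\Psi(T)-g(T))=-2\liminf_{x\to\infty}\chi(x).$$
*In particular, $\Psi(T)=2\ell+\log\ell-\log\pi-2+o(1)$ if and only if (1) holds.*
3. *If $X$ has finite moments of all orders, then $\Psi(T)=g(T)+O(\ell^{-j})$ for every $j$.*

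The proposition follows from an upper and a lower bound. Their implied constants may depend on the law of $X$ and on $p$.

**Lemma 6.1.** *For $p\ge6$, let $\eta_p(x)=\mathbb E[X^2\min(1,|X/x|^{p-2})]$. Then*
$$\Psi(T)\le(1-\eta(\sqrt T))\,g(T)+O\big(\ell^{2-p/2}+\eta_p(\sqrt\ell)\big).$$

**Lemma 6.2.** *Uniformly for $e^{\sqrt L}\le a\le T^{1/10}$,*
$$\Psi(T)\ge(1-\eta(a))\,g(T)-O(\log a/L).$$

The proofs are in Appendices B and C. Both rest on the following observation. If we reveal the unordered values of the remaining steps, the reversed walk removes them in a uniformly random order, and its drift becomes explicit.

Precisely, for a constant $\sigma^2\in[1/2,1]$, let $\xi_i=X_i/\sigma$ and $U_t=S_t/(\sigma\sqrt t)$. Let $\mathcal E_t$ be generated by the multiset $\{\xi_1,\dots,\xi_t\}$ and by $\xi_{t+1},\dots,\xi_T$. These $\sigma$-fields grow as $t$ decreases, and $\mathcal E_t$ determines $S_t,\dots,S_T$. For fixed $t\ge2$ write
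$$n=t-1,\qquad y_i=\xi_i/\sqrt n,\qquad z=\sum_{i\le t}y_i=U_t\sqrt{t/n}.$$
Then $U_{t-1}=z-y_t$, and given $\mathcal E_t$, the value $y_t$ is a uniform draw from the multiset $\{y_1,\dots,y_t\}$. With $R_\phi(z,y)=\phi(z-y)-\phi(z)+y\phi'(z)$, we get the exact identity
$$t\big(\mathbb E[\phi(U_{t-1})\mid\mathcal E_t]-\phi(z)\big)=\sum_{i\le t}R_\phi(z,y_i)-z\phi'(z).\tag{3}$$
For functions $\phi_t$ of at most quadratic growth, put $\Delta_t=\mathbb E[\phi_{t-1}(U_{t-1})\mid\mathcal E_t]-\phi_t(U_t)$. Every policy then satisfies
$$\mathbb E\phi_\tau(U_\tau)=\mathbb E\phi_T(U_T)+\sum_{t=2}^T\mathbb E[\Delta_t;\tau<t].\tag{4}$$

We apply (4) to the families $F$ and $G$. Small steps reproduce the generator $\mathcal A$. By convexity, the other steps can only help the lower bound. In the upper bound, medium steps mostly occur where $G$ is nearly flat. The square of a large step cancels from the drift, which is why finite variance suffices.

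*Proof of Proposition 6.1.* Take $p=6$ and $a=a(T)=e^{L/\ell}$. By dominated convergence, $\eta(x)\to0$ and $\eta_p(x)\to0$. The two lemmas then give part 1.

Since $g(T)\sim2\log\log a(T)\sim2\log\log\sqrt T$, they also give
$$-(2+o(1))\chi(a(T))-o(1)\le\Psi(T)-g(T)\le-(2+o(1))\chi(\sqrt T)+o(1).$$
The function $\eta$ is monotone, and along each of the sequences $a(T)$ and $\sqrt T$, consecutive values of $\log\log$ have ratio tending to one. So $\chi$ has the same upper and lower limits along either sequence as along the reals. This proves part 2.

For part 3, take $a=e^{\sqrt L}$ and $p$ large. Then use $\eta(x)\le\eta_p(x)\le x^{2-p}\,\mathbb E|X|^p$. ∎

## 7 Discussion

### 7.1 Conclusions

The optimal expert demands about $2$ more, in canonical units, than she expects to earn by waiting. She speaks when $T^{\mathcal U}$ periods are left, so the fraction of the horizon that remains tends to zero in probability. This confirms the expectation of ABM that she waits most of the time.

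Our statements are asymptotic. Since $\log\log T$ grows so slowly, dynamic programming is still the right tool at practical horizons. Section 6 concerns the canonical payoff $S_t^2/t$, whose derivation from the logarithmic score assumes Gaussian signals.

### 7.2 Deadlines

ABM also asked what happens if the expert must speak while at least $d$ periods remain. For Gaussian steps, measure logarithmic time from $\log d$ in Lemma 4.1, and take $t_0=d\lceil\log^4(T/d)\rceil$ in Lemma 4.2. The same proofs then give the reward $g(T/d)+O(\varepsilon_{T/d})$ as $T/d\to\infty$. For example, a deadline $d=T^\alpha$ costs $-2\log(1-\alpha)+o(1)$.

### 7.3 Future Work

We have not identified the terms of order $(\log T)^{-1+o(1)}$. For non-Gaussian steps we have determined the reward but not the optimal policy, which need not depend on $|S_t|$ alone.

## A Proof of Lemma 3.2

Write $\epsilon=\log b/h(b)$, and take $b$ large. By Lemma 2.2, $m(b)/h(b)=O(\epsilon)$, $(m/h)'(b)=O(b\epsilon)$ and $\omega(b)\sim b$. Therefore
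$$\kappa=k(1+O(\epsilon)),\qquad -\kappa'/\kappa=\omega(1+O(\epsilon)).\tag{5}$$
In particular $\kappa=O(be^{-b^2/2})=O(1/\Lambda(b))$.

*Part 1.* On $[0,b]$ we have $G_b'=\kappa h'(1-m/h(b))$. This lies in $[0,\kappa h']$ and equals $2b$ at $b$. The identities of Lemma 2.2 give
$$G_b''=xG_b'+2f_b\ge0,$$
that is, $\mathcal AG_b=f_b$. By convexity $|G_b'|\le2b$ on $[-b,b]$, so $G_b''\le2b^2+2$ there. Differentiating once more gives $G_b'''=O(b^3)$. Finally, $G_b''\le\kappa(xh'+2)$, which is $O(b^2e^{-3b^2/8})$ for $|x|\le b/2$.

*Part 2.* The bound $u'\ge-2x$ holds because $G_b'\ge0$ for $x\ge0$. On $(0,b)$ we have $\mathcal Au=f_b-1+x^2$, whose derivative is
$$2x\Big(1-\frac{\kappa(b)}{k(x)h(b)}\Big)\ge2x\Big(1-\frac{\kappa(b)}{k(b)h(b)}\Big)>0.$$
The function $e^{-x^2/2}u'$ vanishes at $0$ and at $b$, and its derivative is $2e^{-x^2/2}\mathcal Au$. This derivative therefore changes sign exactly once, from negative to positive. Hence $u'\le0$ on $[0,b]$.

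*Part 3.* When we differentiate $G_b(x)$ in $b$, the boundary term cancels $2b$. For $|x|<b$ this leaves
$$\partial_bG_b(x)=\int_{|x|}^bh'(y)\Big[-\kappa'\Big(1-\frac{m(y)}{h(b)}\Big)-\kappa\,\frac{m(y)h'(b)}{h(b)^2}\Big]dy .$$
By (5) and $m(y)\le m(b)$, the bracket is $\kappa\omega(1+O(\epsilon))$, uniformly in $y$. Thus
$$\partial_bG_b=\omega(b)h(b)(1+O(\epsilon))f_b\ge\omega(b)\,(h(b)-C_0\log b)\,f_b$$
for some constant $C_0$. Choose $b_0$ large enough for all the estimates above, and so that $h(b)\ge2C_0\log b$ for $b\ge b_0$. Set
$$s_G(b)=\int_{b_0}^b\omega(y)(h(y)-C_0\log y)\,dy .$$
Then $\partial_sG_{b(s)}\ge f_b$. Also $|\partial_s\log\kappa|=O(1/h(b))$ by (5), which is at most $1$ if $b_0$ is large.

*Part 4.* We have $s_G=s_F+O(b^2\log b)$. Since $k(b)h(b)$ is bounded,
$$G_b(0)=b^2-k(b)h(b)(1+O(\epsilon))=F_b(0)+O(\epsilon).$$
Now apply part 4 of Lemma 3.1. ∎

## B Proof of Lemma 6.1

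Take $\sigma^2=1-\eta(\sqrt T)$, and write $\xi=X/\sigma$. Then $\mathbb E\xi^2\le2$ and $\mathbb E[\xi^2;|\xi|\le\sqrt T]\le1$. Set
$$K=\sqrt\ell/4,\qquad\delta=L^{-2},\qquad\zeta=\mathbb E[\xi^2\min(1,|\xi/K|^{p-2})]=O(\eta_p(\sqrt\ell)).$$
Define $b_t$ by $s_G(b_t)=s_G(\sqrt\ell)+\log t$. Then $\ell\le b_t^2\le3\ell$ for $t\le T$, and $\Lambda(b_T)=L+O(\sqrt L)$. Hence
$$G_{b_T}(0)=g(T)+O(L^{-1/2}),\qquad G_{b_t}''\le L^{-1/4}\ \text{ on }[-2K,2K].\tag{6}$$
By (4) with $\phi_t=G_{b_t}$, every policy satisfies
$$\mathbb EU_\tau^2\le\mathbb EG_{b_T}(U_T)+\sum_{t=2}^T\mathbb E\Delta_t^+.\tag{7}$$
We will use the inequality of Rosenthal (1970): for independent centered $Z_j$ and $p\ge2$,
$$\mathbb E\Big|\sum Z_j\Big|^p\le C_p\Big[\Big(\sum\mathbb EZ_j^2\Big)^{p/2}+\sum\mathbb E|Z_j|^p\Big].$$

**The first term of (7).** Write $U_T=U'+U''$, where $U'$ and $U''$ are the centered contributions of the steps with $|\xi_i|\le K$ and $|\xi_i|>K$. Then $\mathbb E|U'|^p=O(1)$ and $\mathbb E(U'')^2\le\zeta$. Moreover,
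$$U_T^2\,1\{|U_T|>2K\}\le4(U')^2\,1\{|U'|>K\}+4(U'')^2 .$$
Use (6) on $[-2K,2K]$, and $G_b(x)\le G_b(0)+x^2$ elsewhere. This gives
$$\mathbb EG_{b_T}(U_T)\le g(T)+O(L^{-1/4}+K^{2-p}+\zeta).\tag{8}$$

**The change of boundary.** Fix $t\ge2$, and write $b=b_{t-1}$, $G=G_b$ and $f=f_b$. For $s\in[\log n,\log t]$, let $b(s)$ be the boundary that interpolates $b_{t-1}$ and $b_t$ along the clock $s_G$. Part 3 of Lemma 3.2 gives
$$\partial_sG_{b(s)}\ge f_{b(s)}\ge e^{-(s-\log n)}f.$$
Integrating in $s$, and using $|z|\ge|U_t|$,
$$G_{b_t}(U_t)-G(U_t)\ge f(U_t)/t\ge f(z)/t\ge0.\tag{9}$$

**Large steps.** Let $H_t$ be the event $\max_{i\le t}|y_i|>K$, and write $G=x^2+u$. Since $t(z^2-U_t^2)=z^2$, identity (3) gives
$$t\big(\mathbb E[U_{t-1}^2\mid\mathcal E_t]-U_t^2\big)=\sum_iy_i^2-z^2=-\sum_{i\ne j}y_iy_j .$$
Lemma 3.2 gives $u(z)\le u(U_t)$, $|zu'(z)|\le2b^2$ and $R_u(z,y)\le\min(b^2y^2,4b|y|)$. By (3) and (9),
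$$t\Delta_t\le W:=\Big|\sum_{i\ne j}y_iy_j\Big|+2b^2+\sum_i\min(b^2y_i^2,4b|y_i|).$$
As $W$ is symmetric in the $y_i$, we have $\mathbb E[\Delta_t^+;H_t]\le\mathbb E[W;|y_t|>K]$.

The variables $y_1,\dots,y_n$ are centered and independent of $y_t$, with total variance at most $2$. So $\mathbb E[W\mid y_t]=O(b^2+b|y_t|)$. Since $b\le7K$, this is $O(K|y_t|)$ when $|y_t|>K$. Hence
$$\sum_t\mathbb E[\Delta_t^+;H_t]\le CK\sum_{n\ge1}\frac{\mathbb E[|\xi|;|\xi|>K\sqrt n]}{\sqrt n}\le2C\,\mathbb E[\xi^2;|\xi|>K]=O(\zeta).\tag{10}$$

**Small steps.** By convexity,
$$G(z)-G(U_t)\le\big(1-\sqrt{1-1/t}\big)zG'(z)\le\frac1{2t}\Big(1+\frac1t\Big)zG'(z).$$
Together with (3) and (9), this yields
$$t\Delta_t\le\sum_iR_G(z,y_i)-\frac n{2t}\,zG'(z)-f(z).\tag{11}$$
Let $\Theta=G''$ on $(-b,b)$, and $\Theta=2b^2$ elsewhere. Since $G''(b-)=2b^2$, the function $\Theta$ is Lipschitz with constant $O(b^3)$. Also $G''\le\Theta\le3b^2$ almost everywhere, and $\Theta(x)\le xG'(x)+2f(x)$ everywhere.

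Put $Q=\sum_iy_i^2\,1\{|y_i|\le\delta\}$. The indices with $|y_i|\le\delta$ contribute at most $\frac12Q(\Theta(z)+Cb^3\delta)$ to the sum in (11). So, off $H_t$,
$$t\Delta_t\le Cb^3\delta Q+2b^2\Big(Q-\frac nt\Big)^++\sum_{i:\,\delta<|y_i|\le K}R_G(z,y_i).\tag{12}$$

By the choice of $\sigma$, $\mathbb EQ\le\min(t/n,\,t\delta^2)$. If $t\delta^2\le1/2$, then $\mathbb EQ\le n/t$. Otherwise $\mathbb EQ-n/t\le2/n\le8\delta^2$. Also $\operatorname{Var}Q\le\delta^2\,\mathbb EQ\le2\delta^2$. Thus $\mathbb E(Q-n/t)^+=O(\delta)$. The first two terms of (12) therefore contribute $O(\ell^{3/2}\delta L)=O(\ell^{3/2}/L)$ to the sum in (7).

**Medium steps.** Let $\delta<|y_i|\le K$. If $|z-y_i|\le K$, then (6) gives $R_G(z,y_i)\le L^{-1/4}y_i^2$. In any case $R_G(z,y_i)\le5\ell y_i^2$.

Off $H_t$ we have $z-y_i=\sum_{j\ne i}y_j1\{|y_j|\le K\}$, and this last sum is independent of $y_i$. So the last term of (12) contributes at most
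$$\sum_{n\ge1}\frac{w_n}n\big(L^{-1/4}+5\ell P_n\big)\tag{13}$$
to the sum in (7), where
$$w_n=\mathbb E[\xi^2;\delta\sqrt n<|\xi|\le K\sqrt n]\le2,\qquad P_n=\Pr\Big[\Big|\sum_{j\le n}y_j1\{|y_j|\le K\}\Big|>K\Big].$$
Exchanging sum and expectation gives $\sum_nw_n/n\le2(1+2\log(K/\delta))=O(\ell)$.

The truncated sum in $P_n$ has mean at most $2/K$ in absolute value. The inequalities of Markov and Rosenthal give
$$P_n\le CK^{-p}\big(1+n^{1-p/2}\,\mathbb E[|\xi|^p;|\xi|\le K\sqrt n]\big).$$
Moreover,
$$\sum_{n\ge1}n^{-p/2}\,\mathbb E[|\xi|^p;|\xi|\le K\sqrt n]\le C\,\mathbb E\big[|\xi|^p\min(1,|K/\xi|^{p-2})\big]=CK^{p-2}\zeta .$$
Therefore (13) is
$$O\big(\ell L^{-1/4}+\ell^2K^{-p}+\ell K^{-2}\zeta\big)=O(\ell^{2-p/2}+\zeta).$$

Inserting (8), (10) and the bounds for small and medium steps in (7), we obtain $\mathbb EU_\tau^2\le g(T)+O(\ell^{2-p/2}+\zeta)$. Multiply by $\sigma^2$. ∎

## C Proof of Lemma 6.2

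Take $\sigma^2=1-\eta(a)$ and $t_0=\lceil a^4\rceil$. For $t_0\le t\le T$, define $b_t$ by $s_F(b_t)=\log(t/t_0)$, and let $k_t=k(b_t)$. Then $b_t^2\le3\ell$, and Lemmas 2.1 and 3.1 give
$$F_{b_T}(0)=g(T)-O(\log a/L).$$
Let $\tau$ be the first $t$ with $|U_t|\ge b_t-1/L$. Since $b_{t_0}=0$, we have $\tau\ge t_0$. We apply (4) with $\phi_t=F_{b_t}$, so that only times $t>t_0$ contribute.

Fix $t>t_0$, and work on the event $\tau<t$. Write $x=U_t$ and $F=F_{b_t}$, so that $|x|<b_t-1/L$. Call an index $i\le t$ *small* if $|X_i|\le a$, and let $Q$ be the sum of $y_i^2$ over the small indices.

A small index has $|y_i|\le2/a$. Unconditionally, $\mathbb EQ=t/n$ and $\operatorname{Var}Q\le4a^{-2}\,\mathbb EQ$. Hence $\mathbb E|Q-1|=O(1/a)$.

Since $|z-x|\le|x|/n\le1/a$, for each small $i$ the segment from $z$ to $z-y_i$ lies within $3/a<1/L$ of $x$. It is therefore inside $(-b_t,b_t)$. For the other indices, $R_F\ge0$ by convexity. Part 1 of Lemma 3.1 now gives
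$$\sum_iR_F(z,y_i)\ge\tfrac12Q\big(F''(x)-C\ell^{3/2}/a\big),\qquad zF'(z)\le xF'(x)+C\ell^{3/2}/a .$$
Convexity also gives $t(F(z)-F(x))\ge t(z-x)F'(x)\ge\frac12xF'(x)$. Inserting these bounds in (3), and using $\mathcal AF(x)=k_t$, we get
$$t\big(\mathbb E[F(U_{t-1})\mid\mathcal E_t]-F(x)\big)\ge k_t-C\ell\,|Q-1|-C\ell^{3/2}(1+Q)/a .$$

By part 3 of Lemma 3.1, $F_{b_t}-F_{b_{t-1}}\le k_{t-1}/(t-1)$ everywhere. Since $k_t/t$ is decreasing,
$$\mathbb E[\Delta_t;\tau<t]\ge-\Big(\frac{k_{t-1}}{t-1}-\frac{k_t}t\Big)-\frac{C\ell^{3/2}}{at}.$$
The sum of these bounds over $t$ is at least $-1/t_0-CL\ell^{3/2}/a$, which is $-o(1/L)$ because $a\ge e^{\sqrt L}$. Since $F_{b_T}$ is smallest at $0$, (4) gives
$$\mathbb EF_{b_\tau}(U_\tau)\ge F_{b_T}(0)-o(1/L).$$
Finally, part 2 of Lemma 3.1 gives $F_{b_\tau}(U_\tau)-U_\tau^2\le2b_\tau/L=O(\sqrt\ell/L)$. Hence $\mathbb EU_\tau^2\ge g(T)-O(\log a/L)$. Multiply by $\sigma^2$. ∎

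## References

Y. Azar, A. Ban and Y. Mansour (2016). When should an expert make a prediction? arXiv:1605.07483.

A. Ban, Y. Azar and Y. Mansour (2017). The strategy of experts for repeated predictions. arXiv:1710.00537.

A. Corenflos (2026). An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874.

D. A. Darling and P. Erdős (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 143–155.

G. Dierickx and U. Einmahl (2016). A general Darling–Erdős theorem in Euclidean space. arXiv:1608.04549.

U. Einmahl (1989). The Darling–Erdős theorem for sums of i.i.d. random variables. *Probab. Theory Related Fields* 82, 241–257.

W. Feller (1946). The law of the iterated logarithm for identically distributed random variables. *Ann. of Math.* 47, 631–638.

D. P. Kennedy and R. P. Kertz (1991). The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables. *Ann. Probab.* 19, 329–341.

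R. Kühne and L. Rüschendorf (2000). Approximation of optimal stopping problems. *Stochastic Process. Appl.* 90, 301–325.

G. Peskir and A. Shiryaev (2006). *Optimal Stopping and Free-Boundary Problems.* Birkhäuser, Basel.

H. P. Rosenthal (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.
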